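# THE COST OF INDUCING LOGIC PROGRAMS WITH MANY CLAUSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single determinate clause can be learned without search, by constructing a relative least general generalisation (rlgg). For programs of $k$ clauses over $n$ determinate terms, time $n^{O(k)}$ suffices. We prove that this is nearly optimal for every learner that outputs clauses in the given vocabulary, however many it uses. Unless satisfiability has randomised subexponential algorithms, time $n^{k/(\log\log n)^{O(1)}}$ is necessary for all $k$ up to $n^{1/(\log\log n)^{O(1)}}$. For fixed $k$, time $n^{\Omega(k/\log k)}$ is necessary under the Gap Exponential Time Hypothesis. These bounds hold already for monotone DNF, where earlier bounds were quasi-polynomial. With $\sqrt k$ in place of $k$ they extend to ordered programs with cuts. We also show that sampling rlggs, as in GOLEM, gives a subexponential learner: in a language with $2^d$ possible rlggs, it learns $k$-clause programs in time $2^{O(\sqrt{d\log k})}$, up to polynomial factors.

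## 1 Introduction

Suppose that the following program for merging sorted lists is to be learned, with `lte` and `gt` as background predicates.

```
merge([],L,L).
merge(L,[],L).
merge([A|B],[C|D],[A|E]) ←
        lte(A,C),
        merge(B,[C|D],E).
merge([A|B],[C|D],[C|E]) ←
        gt(A,C),
        merge([A|B],D,E).
```

The examples merge([1,3],[2],[1,2,3]) and merge([0],[4],[0,4]) both come from the third clause, so their least generalisation is safe. The example merge([2],[1],[1,2]) comes from the fourth, and generalising it with the others discards the comparison. The learner is not told which clause produced which example.

Muggleton and Feng's GOLEM [18] handles this by sampling. It generalises random pairs of positive examples, extends the best consistent result, removes the examples covered, and repeats. They bounded the length of each $ij$-determinate rlgg, and proposed an analysis within Valiant's model [22] as a further problem. We address the part of that problem which concerns the number of clauses. If examples are drawn from an arbitrary distribution and classified by a $k$-clause program, how long does it take to find an accurate program? Let $n$ be the number of determinate terms available to a clause.

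- **Few clauses.** Time $n^{O(k)}$ suffices (Theorem 5). Our main result is that the exponent must be almost linear in $k$ (Theorems 16 and 19).
- **Many clauses.** Sampling rlggs takes time exponential in roughly $\sqrt n$ (Theorem 7). Time exponential in $n^{1/(\log\log n)^{O(1)}}$ is necessary, even with negation and cuts (Corollary 17).
- **Noise.** A vanishing rate of mislabelled examples makes one clause almost as hard as many (Corollary 18).

The lower bounds rest on worst-case complexity assumptions and place no limit on the size of the hypothesis.

Earlier work divides into algorithms and hardness results. Džeroski, Muggleton and Russell [13] translated determinate programs into DNF and obtained learnability under simple distributions. For arbitrary distributions, Blum and Singh [3] learn $k$-term DNF by DNF in time $n^{O(k)}$, and Theorem 5 is an rlgg form of their result. Alekhnovich et al. [1] learn it by DNF in time $2^{O(\sqrt{N\log k}\,\log N)}$ on $N$ variables. As $n$ terms give rise to about $n^2$ equality tests, that bound is exponential in $n$ for determinate programs. The faster DNF algorithm of Klivans and Servedio [15] returns polynomial threshold functions, which are not sets of clauses.

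On the other side, Cohen [7] showed that relaxing the restrictions on depth or determinacy makes even one clause hard to learn. For several clauses, Pitt and Valiant [19] proved that learning $k$-term DNF with $k$ terms is NP-hard. Later work allows the learner any constant number of terms [14] or polynomially many [1, 6], and gives quasi-polynomial time bounds [16, 5]. Daniely and Vardi [8] exclude polynomial time for unbounded $k$, with arbitrary hypotheses, under a cryptographic assumption. In all such bounds known to us the exponent grows at most polylogarithmically with $k$.

## 2 Relative least general generalisations

We use the usual translation of determinate clauses into tests [13]. Each background predicate has at most one output for given inputs. Every term of an $ij$-determinate clause is then a partial function of the example, which we call an *attribute*. A literal such as lte(A,C) is an attribute that is defined exactly when the call succeeds. Permitted constants also count as attributes. Recursive calls are looked up in the supplied ground model, as in GOLEM.

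For fixed $i$ and $j$ the number $n$ of attributes is polynomial, by the counting in [18, Theorem 13]. A clause asserts that certain attributes are defined and that certain pairs are equal. We need only the following abstraction.

**Definition 1** *A language is a set of $N$ efficiently evaluable tests. Let $E(e)$ be the set of tests true of example $e$. A clause is a set $C$ of tests, and covers $e$ if $C\subseteq E(e)$. A program is a set of clauses, and covers $e$ if one of its clauses does. We put*
$$\mathrm{rlgg}(e_1,\dots,e_s)=E(e_1)\cap\dots\cap E(e_s).$$

This is Plotkin's construction [20], restricted to the tests of the language.

**Lemma 2** *A clause which covers $e_1,\dots,e_s$ covers every example that their rlgg covers.*

**Proof.** The clause is a subset of each $E(e_r)$, and hence of their intersection. □

Let $2^d$, with $1\le d\le N$, be a known bound on the number of distinct rlggs. We write log for the logarithm to base 2.

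For determinate clauses the tests are "$f$ and $g$ are defined and equal", where $f=g$ is allowed. Thus $N\le n^2$. An rlgg is an equivalence relation on a subset of the attributes. It is specified by mapping each attribute to the first member of its class or to "undefined", so we may take $d=n\log(n+1)$. For $n$ Boolean attributes and their negations we may take $d=n\log 3$.

**Definition 3** *A learner for $k$-clause programs receives $k$, $\epsilon$, $\delta$ and independent examples from an unknown distribution, labelled by an unknown program of at most $k$ clauses. With probability at least $1-\delta$ it must write out a program whose error is at most $\epsilon$.*

The output may contain more than $k$ clauses. The running time bounds both its length and the number of examples drawn. The next lemma is the Occam bound of [4].

**Lemma 4** *Suppose that, given $m$ examples, an algorithm returns with probability at least $1-\delta/2$ a consistent program of at most $R$ rlggs. If $\epsilon m\ge(d+1)R+\ln(2/\delta)$, then it meets the requirement of Definition 3.*

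**Proof.** There are at most $2^{(d+1)R}$ such programs. One with error above $\epsilon$ is consistent with probability at most $\exp(-\epsilon m)$. Apply the union bound. □

## 3 Covering with rlggs

### 3.1 Selecting examples by failed tests

**Theorem 5** *Programs of $k$ clauses are learnable in time $(N+1)^{O(k)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

**Proof.** For a set $B$ of at most $k-1$ tests, let $P_B$ be the set of uncovered positive examples that fail every test in $B$. While uncovered positives remain, find $B$ such that $P_B$ is nonempty and $\mathrm{rlgg}(P_B)$ covers no negative example, and add this rlgg to the program.

Such a $B$ exists. Let $J(e)$ be the set of target clauses covering $e$. Choose an uncovered positive $e$ for which $J(e)$ is minimal under inclusion. From each target clause outside $J(e)$, put into $B$ one test that $e$ fails. Then $e\in P_B$. Every $e'\in P_B$ has $J(e')\subseteq J(e)$, and so $J(e')=J(e)$ by minimality. One target clause therefore covers all of $P_B$, and Lemma 2 applies.

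After $B$ has been used, $P_B$ is empty. The program thus has at most $(N+1)^{k-1}$ clauses, and Lemma 4 completes the proof. □

### 3.2 Selecting examples at random

The fewer examples we generalise, the likelier they are to come from one clause. We therefore need to know how much the rlgg of a very small sample covers. Write $\mu(C)$ for the probability that $C$ covers an example drawn from $\mu$.

**Lemma 6** *Let $e_1,\dots,e_s$ be drawn independently from $\mu$. With probability at least $1-2^{-s}$,*
$$\mu(\mathrm{rlgg}(e_1,\dots,e_s))>2^{-d/s-1}.$$

**Proof.** A fixed clause with $\mu(C)\le2^{-d/s-1}$ covers all $s$ examples with probability at most $2^{-d-s}$. The rlgg covers all of them, and has at most $2^d$ possible values. □

This is again the Occam calculation, used with $s$ far below $d$. Generalising small random samples of positive examples comes from GOLEM, and has also been used for DNF under the uniform distribution [9]. Consider the following control strategy on $m$ examples, for $k\ge2$.

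> Let $s=\lceil\sqrt{d/\log k}\,\rceil$ and $\tau=\lceil2k^s\ln(2m/\delta)\rceil$.
> Let $P$ be the list of positive examples.
> WHILE $P$ is nonempty
> &emsp;Form $\tau$ rlggs, each from $s$ examples drawn from $P$ with replacement.
> &emsp;Discard those that cover a negative example, and fail if none is left.
> &emsp;Output the one that covers most of $P$, and remove its cover from $P$.

**Theorem 7** *This strategy learns $k$-clause programs in time*
$$2^{3\sqrt{d\log k}}\;\mathrm{poly}(N,k,1/\epsilon,\log(1/\delta)).$$

**Proof.** Put $\theta=2^{-d/s-1}$. In each round some target clause covers a sublist $Q$ of $P$ with $|Q|\ge|P|/k$. With probability at least $k^{-s}$ all $s$ draws of a trial lie in $Q$. Given this event they are independent and uniform on $Q$. Their rlgg then covers no negative example by Lemma 2, and with probability at least $1/2$ it covers more than $\theta|Q|$ examples by Lemma 6.

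Hence a round removes at least a fraction $\theta/k$ of $P$, except with probability $\exp(-\tau k^{-s}/2)\le\delta/(2m)$. There are at most $m$ rounds. With probability at least $1-\delta/2$ the algorithm therefore finishes within $R=\lfloor(k/\theta)\ln m\rfloor+1$ rounds. We stop it after that many in any case.

Both $k^{s-1}$ and $1/(2\theta)$ are at most $2^{\sqrt{d\log k}}$. We can therefore satisfy Lemma 4 with each of $m$, $R$ and $\tau$ bounded by $2^{\sqrt{d\log k}}$ times a polynomial. The running time is $mR\tau$ times a polynomial. □

For determinate programs the exponent is $O(\sqrt{n\log n\log k})$. For DNF it is $O(\sqrt{n\log k})$, which removes a factor $\log n$ from the exponent in [1].

Determinacy can also be relaxed. Suppose each example has $w$ efficiently listable *views*, one for each binding of the local variables. Tests are evaluated on views, and a clause covers an example if it covers one of its views.

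**Corollary 8** *In this setting Theorem 7 holds with $kw$ in place of $k$.*

**Proof.** Draw a uniformly random view with each example. In the analysis, fix for each member of $Q$ one view covered by the target clause. A draw gives one of these views with probability at least $1/(kw)$. Apply Lemmas 2 and 6 to the uniform distribution on them. □

For example, take function-free clauses with $v$ variables over a fixed set of binary predicates, with $k$ and the number of objects polynomial in $v$. There are $2^{\Theta(v^2)}$ clauses, and the learning time is $2^{O(v^{3/2}\sqrt{\log v})}$.

## 4 Hard distributions of examples

From now on there are $n$ Boolean attributes. This is a special case of the determinate setting: a true attribute is defined and has its own name as value. Our target clauses only require attributes to be true, so they need nothing beyond unary background predicates. We let the learner's clauses also require attributes to be false.

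We also consider learners that output an *ordered program*. This is a list of clauses, each with a positive or negative verdict, ending in a default clause with no tests. The first clause to cover an example decides it. Ordered programs express the use of cut and fail in Prolog, and include decision trees.

### 4.1 Construction

**Definition 9** *A constraint system $\Phi$ of arity $q$ has finitely many unknowns, each with a finite set of values, and a probability distribution on finitely many constraints. Each constraint $c$ involves at most $q$ unknowns and lists its allowed assignments $\rho$ to them. The size $|\Phi|$ is the number of these pairs $(c,\rho)$. A solution satisfies every constraint. The value $\mathrm{val}(\Phi)$ is the greatest probability with which one assignment satisfies a random constraint.*

Let $\pi(x)$ be the probability that a random constraint involves $x$, so that $\sum_x\pi(x)\le q$. Fix integers $1\le t\le k$ and $G\ge\max(k,q,100)$. We use $k$ copies of $\Phi$, with an attribute $a[h,c,\rho]$ for each copy $h$ and each pair $(c,\rho)$. Any $n\ge k|\Phi|$ is reached by adding attributes that are always false. These play no part below.

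**Definition 10** *Make the following choices independently.*

1. *For each copy $h$, unknown $x$ and value $y$, strike the triple $(h,x,y)$ with probability $\pi(x)/(qG)$. Call $a[h,c,\rho]$ struck if $(h,x,\rho(x))$ is struck for some unknown $x$ of $c$.*
2. *Draw a random constraint $c_h$ for each copy $h$.*
3. *Draw a uniformly random set $H$ of $t$ copies.*

*In the example $e^-$, the attribute $a[h,c,\rho]$ is false exactly when it is struck or $c=c_h$. In the example $e^+$, it is false exactly when it is struck or when both $c=c_h$ and $h\notin H$. The source returns $e^+$ labelled positive or $e^-$ labelled negative, each with probability $1/2$.*

To reject $e^-$ while covering $e^+$, a clause must test many constraints. Each value mentioned in these tests exposes it to a strike. A solution tests all constraints using only one value per unknown. When $\Phi$ has small value, many values are needed, and the cover of the clause becomes exponentially small.

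Charging for the values mentioned is familiar from label cover and monotone satisfiability [12]. The construction turns that charge into an exponent, and uses the copies to make exceptions to the target too rare to be seen.

**Lemma 11** *If $\Phi$ has a solution, some $k$-clause program never covers $e^-$ and covers $e^+$ with probability at least $1-G^{-t}$.*

**Proof.** Let $\sigma$ be a solution. Let clause $T_h$ require $a[h,c,\sigma|_c]$ to be true for every constraint $c$. It fails on $e^-$ at the constraint $c_h$.

For $h\in H$, it fails on $e^+$ only if some triple $(h,x,\sigma(x))$ is struck. This has probability at most $\sum_x\pi(x)/(qG)\le1/G$. Given $H$, these $t$ events are independent. □

### 4.2 Systems of small value

**Lemma 12** *Suppose $\mathrm{val}(\Phi)\le G^{-7q}$, and fix a list of at most $G^G$ clauses. The probability that some clause covers $e^+$, and the first such clause does not cover $e^-$, is at most $4/G$.*

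**Proof.** Consider one clause. Say that it *touches* $c$ in copy $h$ if it requires some $a[h,c,\rho]$ to be true. Let $L_h(x)$ be the set of values $\rho(x)$ occurring in the attributes of copy $h$ that it requires to be true. Put
$$W_h=\sum_x\pi(x)\,|L_h(x)|,\qquad W=\sum_hW_h.$$
Call the clause *heavy* if $W>2G^4$, and *light* otherwise.

A clause covers $e^+$ only if no triple $(h,x,y)$ with $y\in L_h(x)$ is struck. This has probability at most $\exp(-W/(qG))$, which for a heavy clause is at most $\exp(-2G^2)$. So the probability that any heavy clause in the list covers $e^+$ is at most $G^G\exp(-2G^2)\le1/G$.

Now fix a light clause and a copy $h$, and put $K=G^5$. We bound the probability that a random constraint is touched in copy $h$. The constraints involving an unknown with $|L_h(x)|>K$ have total probability at most $W_h/K$.

To bound the other touched constraints, give each unknown an independent uniform value from $L_h(x)$, or an arbitrary value if that set is empty. Each of these constraints has an allowed assignment within the sets $L_h(x)$, so it is satisfied with probability at least $K^{-q}$. Their total probability is therefore at most $K^q\,\mathrm{val}(\Phi)$. Summing both bounds over the copies gives
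$$\frac WK+kK^q\,\mathrm{val}(\Phi)\;\le\;\frac2G+G^{1+5q-7q}\;\le\;\frac3G.\tag{1}$$

Finally, condition on the strikes, on $H$, and on the $c_h$ with $h\notin H$. These determine $e^+$ and the first clause that covers it. The $c_h$ with $h\in H$ retain their original distribution. Passing from $e^+$ to $e^-$ only makes attributes $a[h,c_h,\rho]$ with $h\in H$ false. Thus the clause still covers $e^-$ unless it touches one of these $c_h$ in its copy. If the clause is light, (1) bounds the probability of this by $3/G$. Adding the bound for heavy clauses proves the lemma. □

For ordered programs we need the opposite direction too.

**Lemma 13** *Suppose $\mathrm{val}(\Phi)\le G^{-7q}$, and fix a list of at most $G^t$ clauses. The probability that some clause covers $e^-$, and the first such clause does not cover $e^+$, is at most $1/G+t^2/k$.*

**Proof.** Condition on the strikes. Say that a clause *relies on* copy $h$ if it requires some unstruck attribute $a[h,c,\rho]$ to be false. The clause can then cover $e^-$ only if $c_h=c$. Since $c$ has an allowed assignment, its probability is at most $\mathrm{val}(\Phi)\le G^{-2}$.

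A clause relying on at least $t$ copies therefore covers $e^-$ with probability at most $G^{-2t}$. The probability that any such clause in the list does so is at most $G^{-t}\le1/G$.

Now condition also on $c_1,\dots,c_k$. This determines $e^-$ and the first clause that covers it, while $H$ remains uniform. Passing to $e^+$ only makes unstruck attributes in the copies of $H$ true. So the clause covers $e^+$ unless $H$ contains a copy on which it relies. If it relies on fewer than $t$ copies, this has probability at most $t\cdot t/k$. □

### 4.3 From learning to constraint satisfaction

Set
$$t(k)=\begin{cases}k&\text{for learners that output programs,}\\ \lfloor\sqrt k/4\rfloor&\text{for learners that output ordered programs,}\end{cases}$$
with $k\ge16$ in the second case. In all lower bounds we fix $\epsilon=\delta=1/4$.

**Theorem 14** *Let $n\ge k|\Phi|$, $G\ge\max(k,q,100)$ and $t=t(k)$. Suppose a learner for $k$-clause programs on $n$ attributes takes at most $G^t/100$ steps. Then a randomised algorithm distinguishes the case that $\Phi$ has a solution from the case $\mathrm{val}(\Phi)\le G^{-7q}$, with probability at least $2/3$. Its running time is $G^t$ times a fixed polynomial in $n$, $\log G$ and the length of the description of $\Phi$.*

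**Proof.** Run the learner on independent examples from the source. Reject unless it returns a hypothesis within its time bound. Estimate the error of the hypothesis on a sufficiently large constant number of fresh examples, and accept if the estimate is below $0.35$.

Suppose $\Phi$ has a solution. By Lemma 11, each label differs from that given by a fixed $k$-clause program with probability at most $G^{-t}$. With probability at least $0.99$ the run therefore coincides with one on correctly labelled examples. So with probability at least $0.74$ the hypothesis has error at most $1/4+G^{-t}\le0.26$ on the source.

Suppose instead that $\mathrm{val}(\Phi)\le G^{-7q}$. Any hypothesis returned has at most $G^t\le G^G$ clauses. If it is a program, Lemma 12 gives
$$\Pr[\text{it covers }e^+]-\Pr[\text{it covers }e^-]\le4/G,$$
so its error is at least $1/2-2/G\ge0.48$.

If it is an ordered program, apply Lemmas 12 and 13 together. Except with probability $5/G+1/16$, the first clause covering either example also covers the other. The two first clauses then coincide, so one of the two examples is misclassified. The error is at least $(1-5/G-1/16)/2>0.44$. □

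## 5 Lower bounds

### 5.1 A growing number of clauses

We use the probabilistically checkable proofs of Dinur, Harsha and Kindler, in the following form.

**Theorem 15 ([11])** *There is an integer $b\ge1$ such that every sufficiently long 3-CNF formula, of length $\ell$, can be converted in polynomial time into at most $\ell^b$ equiprobable constraints, each testable in polynomial time. Each constraint involves at most $(\log\log\ell)^b$ unknowns, and each unknown has at most $\ell^b$ values. If the formula is satisfiable, the system has a solution. Otherwise its value is at most $\ell^{-1/b}$.*

Put $\lambda=\lambda(n)=(\log\log n)^{2b+1}$. Throughout this subsection we assume that **3-SAT has no bounded-error randomised algorithm running in time $2^{\ell^{o(1)}}$**.

**Theorem 16** *Let $k=k(n)\le n^{1/\lambda}$ be computable in time polynomial in $n$. No learner for $k$-clause programs runs in time $n^{t(k)/\lambda}$. In particular, no learner that outputs programs runs in time $n^{k/\lambda}$.*

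**Proof.** Given a formula of length $\ell$, construct $\Phi$ by Theorem 15 and list the allowed assignments of each constraint. Put
$$q=\lceil(\log\log\ell)^b\rceil,\qquad n=\ell^{3bq},\qquad G=\lfloor\ell^{1/(7bq)}\rfloor.$$
Then $|\Phi|\le\ell^{2bq}$, and an unsatisfiable formula gives $\mathrm{val}(\Phi)\le G^{-7q}$. For large $\ell$,
$$\log G\;\ge\;\frac{\log\ell}{8bq}\;=\;\frac{\log n}{24b^2q^2}\;\ge\;\frac{2\log n}{\lambda}.\tag{2}$$
Thus $k\le\sqrt G\le\ell$, and so $k|\Phi|\le n$. Also $G\ge\max(q,10^4)$ for large $\ell$.

By (2), the supposed learner takes at most $G^{t/2}\le G^t/100$ steps. Theorem 14 then decides satisfiability in time $G^Gn^{O(1)}$. Both $G$ and $\log n$ are $\ell^{o(1)}$, which contradicts the assumption. □

**Corollary 17** *Programs of at most $n$ clauses cannot be learned in time $2^{n^{1/(3\lambda)}}$, either by programs or by ordered programs.*

**Proof.** Take $k=\lfloor n^{1/\lambda}\rfloor$ in Theorem 16. For large $n$ we have $t(k)\ge n^{1/(3\lambda)}$ and $n^{1/\lambda}\ge2$. □

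The copies were needed to keep the examples free of noise. If a little noise is allowed, one copy is enough.

**Corollary 18** *Suppose labelled examples come from a distribution on which some single clause has error at most $n^{-1/\lambda}$. No algorithm running in time $2^{n^{1/\lambda}}$ returns, for every such distribution and with probability at least $3/4$, a program with error at most $1/4$.*

**Proof.** Use $\Phi$, $n$ and $G$ from Theorem 16, with $k=t=1$. If the formula is satisfiable, Lemma 11 gives a clause with error at most $1/(2G)\le n^{-1/\lambda}$ on the source. The algorithm must then succeed.

Otherwise, any program returned within the time bound has at most $2^{\sqrt G}\le G^G$ clauses. By Lemma 12 its error is at least $0.48$. Estimating the error decides satisfiability in time $2^{\ell^{o(1)}}$. □

### 5.2 A fixed number of clauses

Theorem 16 says little when $k$ is constant. For that case we use the randomised Gap Exponential Time Hypothesis (Gap-ETH) [10, 17]. It asserts that there are $\gamma,\eta\in(0,1)$ with the following property. No randomised algorithm running in time $O(2^{\eta\ell})$ distinguishes satisfiable 3-CNF formulas with $\ell$ disjunctions from those in which every assignment falsifies at least $\gamma\ell$ disjunctions.

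**Theorem 19** *Assume Gap-ETH. There is $\alpha>0$ such that, for every sufficiently large fixed $k$, no learner for $k$-clause programs runs in time $O(n^{\alpha t(k)/\log k})$.*

**Proof.** Consider the following game. One of the $3\ell$ occurrences of a variable in the formula is drawn at random. One player is shown its disjunction and must give a satisfying assignment for it. The other is shown its variable and must give the same value for that variable.

In the negative case the players win with probability at most $1-\gamma/3$. By Raz's parallel repetition theorem [21], they win $r$ independent games played simultaneously with probability at most $2^{-\beta r}$. Here $\beta\in(0,1]$ depends only on $\gamma$.

Following Dinur [10], we forget the order of the questions. There is one constraint for each nonempty set of at most $r$ occurrences. Its probability is the chance that $r$ independent draws give exactly that set, which can be computed by counting surjections. The constraint involves two unknowns. The first is indexed by the set of disjunctions concerned and assigns values to their variables. The second is indexed by the set of chosen variables and assigns values to them. The first must satisfy its disjunctions, and the second must be its restriction.

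Call this system $\Phi$. A satisfying assignment gives a solution. Any assignment to $\Phi$ gives strategies for the repeated game that win whenever the corresponding constraint holds. So in the negative case $\mathrm{val}(\Phi)\le2^{-\beta r}$. For $r\le 3\ell$ there are at most $(9\ell/r)^r$ constraints, each with at most $8^r$ allowed assignments.

Fix $k\ge72/\eta$ and put
$$r=\lceil\eta\ell/k\rceil,\qquad n=k^{3r},\qquad G=\lfloor2^{\beta r/14}\rfloor,\qquad\alpha=\beta/50.$$
Then $k|\Phi|\le k(72k/\eta)^r\le n$. With $q=2$ we also have $2^{-\beta r}\le G^{-7q}$.

The supposed learner takes $O(2^{3\beta rt/50})$ steps, whereas $G^t\ge2^{\beta rt/14-t}$. Since $3/50<1/14$, Theorem 14 applies for large $\ell$. It distinguishes the two cases in time
$$G^k\,n^{O(1)}\;\le\;2^{(\eta\ell+k)/14+O(r\log k)}.$$
The constant in $O(r\log k)$ does not depend on $k$. For sufficiently large $k$ the time is therefore $O(2^{\eta\ell})$, contrary to Gap-ETH. □

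Table 1 collects the bounds.

| Target | Upper bound | Lower bound, programs | Lower bound, ordered programs |
|---|---|---|---|
| $k$ clauses, $k$ large and fixed | $n^{O(k)}$ | $n^{\Omega(k/\log k)}$ | $n^{\Omega(\sqrt k/\log k)}$ |
| $k\le n^{1/\lambda}$ clauses | $n^{O(k)}$ | $n^{k/\lambda}$ | $n^{\Omega(\sqrt k/\lambda)}$ |
| $n$ clauses | $2^{O(\sqrt n\log n)}$ | $2^{n^{1/(3\lambda)}}$ | $2^{n^{1/(3\lambda)}}$ |

Table 1: Time to learn determinate programs over $n$ attributes, where $\lambda=(\log\log n)^{O(1)}$. The lower bounds in the first row assume Gap-ETH. The others use the assumption of Section 5.1.

## 6 Conclusion

The rlgg removes search from the construction of one clause. Deciding which examples belong together remains expensive. Over a wide range of $k$ its cost is $n$ to a power almost linear in $k$. This applies equally to top-down and bottom-up systems, and allowing a much larger program does not help. When $k$ is large, GOLEM's idea of generalising random examples, with samples of size about $\sqrt{d/\log k}$ in place of pairs, keeps the cost subexponential.

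For polynomially many clauses our bounds do not meet. The sliding scale conjecture [2] would supply constant arity in Theorem 15, and so allow $G=n^{\Omega(1)}$ in the construction. Even then we would not know whether the square root in Theorem 7 is best possible for determinate programs.

The lower bounds do not cover learners that invent predicates. In fact invention disposes of our hard distributions. Consider the program

$$\mathit{ok}_{h,c}\leftarrow a[h,c,\rho]\quad\text{for all }h,c,\rho,\qquad\qquad \mathit{target}\leftarrow\bigwedge_c\mathit{ok}_{h,c}\quad\text{for all }h.$$

It rejects $e^-$, and it covers $e^+$ whenever the target of Lemma 11 does. It has linear size and can be written down without solving $\Phi$. On these distributions, then, a short program exists in the original vocabulary, yet an accurate program can be found efficiently only by going beyond clauses in that vocabulary. Whether invention gives such a gain on all distributions remains open.

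## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and T. Pitassi. The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences*, 74:16–34, 2008.

[2] M. Bellare, S. Goldwasser, C. Lund and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. In *Proceedings of STOC*, 1993.

[3] A. Blum and M. Singh. Learning functions of $k$ terms. In *Proceedings of COLT*, 1990.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

[5] N. Bshouty. Superpolynomial lower bounds for learning monotone classes. In *Proceedings of APPROX/RANDOM*, 2023.

[6] P. Chalermsook, B. Laekhanukit and D. Nanongkai. Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. In *Proceedings of FOCS*, 2014.

[7] W. Cohen. Pac-learning non-recursive Prolog clauses. *Artificial Intelligence*, 79:1–38, 1995.

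[8] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*, 2021.

[9] A. De, I. Diakonikolas and R. Servedio. Learning from satisfying assignments. In *Proceedings of SODA*, 2015.

[10] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC report TR16-128, 2016.

[11] I. Dinur, P. Harsha and G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *Proceedings of STOC*, 2015.

[12] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89:247–254, 2004.

[13] S. Džeroski, S. Muggleton and S. Russell. PAC-learnability of determinate logic programs. In *Proceedings of COLT*, 1992.

[14] S. Khot and R. Saket. Hardness of minimizing and learning DNF expressions. In *Proceedings of FOCS*, 2008.

[15] A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68:303–318, 2004.

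[16] C. Koch, C. Strassle and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In *Proceedings of SODA*, 2023.

[17] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*, 2017.

[18] S. Muggleton and C. Feng. Efficient induction of logic programs. In *Proceedings of the First Conference on Algorithmic Learning Theory*, 1990.

[19] L. Pitt and L. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35:965–984, 1988.

[20] G. Plotkin. *Automatic Methods of Inductive Inference.* PhD thesis, Edinburgh University, 1971.

[21] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

[22] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.
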